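# A LOGARITHMIC LAW FOR THE SMOOTHED CONJUGATE GRADIENT METHOD WITH A POSITIVE DEFINITE PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without preconditioning, the conjugate gradient method with minimal residual smoothing is equivalent to MINRES. We ask how much of this equivalence survives when a symmetric system, such as a KKT system, is preconditioned by a positive definite matrix with condition number at most $\kappa$, while the smoothing remains Euclidean. We assume exact arithmetic and no breakdown. The worst ratio of the smoothed residual norm to the optimal one during $k$ iterations is shown to be asymptotic to $\big(1+[(\kappa-1)\ln(k/\kappa^2)/(2\pi)]^2\big)^{1/2}$ as $k/\kappa^2\to\infty$, uniformly in $\kappa$. The ratio is thus unbounded for every $\kappa>1$, although it is bounded for MINRES and for quasi-minimal residual smoothing. We also determine it up to absolute constants for all $k\ge4$, all $\kappa$ and every bound $\chi\ge36$ on the condition number of the preconditioned system.

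**Keywords.** Conjugate gradient method, residual smoothing, preconditioning, KKT systems, MINRES, triangular truncation, worst-case analysis.

## 1. Introduction

Consider the linear system

$$Ky+z=0, \tag{1}$$

where $K$ is symmetric and nonsingular, together with a symmetric positive definite preconditioner $C$. Our leading example is the KKT system of equality constrained optimization with a block diagonal preconditioner,

$$K=\begin{bmatrix}B&A\\A^T&0\end{bmatrix},\qquad C=\begin{bmatrix}B&0\\0&I\end{bmatrix}, \tag{2}$$

where $B$ is positive definite.

Let $\mathcal K_j=\mathrm{span}\{(C^{-1}K)^iC^{-1}z:0\le i<j\}$. The preconditioned conjugate gradient (CG) method computes $\tilde y_j\in\mathcal K_j$ such that $\tilde s_j=K\tilde y_j+z$ is orthogonal to $\mathcal K_j$. We consider only indices $j$ which are reached without a breakdown and for which $\tilde s_j\ne0$. Then $\tilde s_0,\dots,\tilde s_j$ are $C^{-1}$-orthogonal and their affine hull is $z+K\mathcal K_j$.

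Minimal residual smoothing [10], [12] replaces these residuals by

$$s_0=\tilde s_0,\qquad s_j=\tilde s_j+\lambda_j(s_{j-1}-\tilde s_j), \tag{3}$$

where $\lambda_j$ minimizes the Euclidean norm $\|s_j\|$. Let $s_j^*$ be the shortest vector in $z+K\mathcal K_j$, i.e. the residual of right preconditioned GMRES. We call $\|s_j\|/\|s_j^*\|$ the *loss* at iteration $j$.

Lukšan and Vlček [7] use (3) in their truncated Newton method because its termination criteria involve Euclidean norms. The choice (2) is their variant P1. They recall that the smoothed method is equivalent to MINRES if $C=I$, so that the loss is one [12], and they then apply it with preconditioners. Is the equivalence stable? In particular, is the loss bounded if $C$ is well conditioned?

Smoothing has been analysed by Zhou and Walker [13] and by Gutknecht and Rozložník [5]. Chen and Meurant [3] showed that, without preconditioning, the best Galerkin residual among iterations $0,\dots,k$ is within the sharp factor $\sqrt{k+1}$ of the optimal one. Their inequality, used in the $C^{-1}$-norm, gives

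$$\|s_k\|\le\min_{j\le k}\|\tilde s_j\|\le\sqrt{\kappa(k+1)}\,\|s_k^*\|\qquad\text{if }\ \mathrm{cond}(C)\le\kappa. \tag{4}$$

We know of no better published estimate of the loss for $\kappa>1$.

Let $\Lambda(k,\kappa,\chi)$ be the supremum of the loss over all iterations $j\le k$ and all systems, of any order, such that $\mathrm{cond}(C)\le\kappa$ and $\mathrm{cond}(C^{-1/2}KC^{-1/2})\le\chi$. We write $\Lambda^+$ if $K$ is required to be positive definite, and we omit $\chi$ if $\chi=\infty$. The aim of this paper is to determine these quantities.

- As $k/\kappa^2\to\infty$, uniformly in $\kappa\ge1$,

$$\Lambda(k,\kappa)=(1+o(1))\sqrt{1+\Big(\frac{\kappa-1}{2\pi}\ln\frac{k}{\kappa^2}\Big)^2}. \tag{5}$$

  For fixed $\kappa>1$, the square root of $k$ in (4) can therefore be replaced by a logarithm, but not by a constant.

- Put

$$\Phi(q,\kappa)=1+(\kappa-1)\ln\big(1+q^{1/4}/\sqrt\kappa\big). \tag{6}$$

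  For $k\ge4$, $\kappa\ge1$ and $36\le\chi\le\infty$ we have, up to absolute constants,

$$\Lambda(k,\kappa,\chi)\asymp\Phi(\min(k,\chi),\kappa),\qquad \Lambda^+(k,\kappa,\chi)\asymp\Phi(\min(k,\sqrt\chi),\kappa). \tag{7}$$

- There are KKT systems (2), with $C$ arbitrarily close to $I$, on which the smoothed method makes almost no progress while MINRES reaches any prescribed accuracy.

The logarithm comes from triangular truncation of matrices, whose norm was studied in [6], [1] and [8]. Oswald [9] used triangular truncation to find a logarithmic factor in the worst-case rate of the SOR method, and we borrow this idea. The additional difficulty here is that (3) is nonlinear: each step rescales all earlier coefficients by a factor that depends on the data.

Section 2 reduces the question to a problem about successive projections. Section 3 contains the upper bounds. In Section 4 we construct extremal systems and prove (5) and (7) as Theorem 3 and Theorem 4. Theorem 5 adds the exact constant for the range $1\ll k\ll\kappa^2$. Section 5 compares (3) with two other methods.

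Throughout the paper, arithmetic is exact, $\gamma=\kappa-1$, and $e_0,e_1,\dots$ are coordinate vectors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only positive absolute constants.

## 2. Reduction to successive projections

A *$\kappa$-pair of length $k$* consists of a matrix $V=[v_0,\dots,v_k]$ and a vector $\ell\in R^{k+1}$ such that $G=V^TV$ satisfies $I\preceq G\preceq\kappa I$ and $\ell_0\neq0$. The pair is *regular* if no entry of $\ell$ vanishes.

Put $f=VG^{-1}\ell$, so that $f^Tv_j=\ell_j$ and $\|f\|\le\|\ell\|$. Let $x_{-1}=0$ and let $x_j$ be the orthogonal projection of $f$ onto $\mathrm{span}\{x_{j-1},v_j\}$. This is the free relaxation step of greedy approximation [11], taken in a prescribed order. With $N_j=\|x_j\|^2$ and $\Delta_j=x_j-x_{j-1}$, we have

$$x_j^Tv_j=\ell_j,\qquad f^Tx_j=N_j,\qquad \Delta_j^Tx_{j-1}=0,\qquad\|\Delta_j\|^2=N_j-N_{j-1}. \tag{8}$$

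The *loss of the pair* is $\|f\|/\|x_k\|$. For $j\ge1$ the vectors $x_{j-1}$ and $v_j$ are linearly independent, so every $x_j$ depends continuously on $\ell$.

**Lemma 1.** *Any $k$ iterations of the CG method with $\mathrm{cond}(C)\le\kappa$ determine a regular $\kappa$-pair such that $\tilde s_j=v_j/\ell_j$. Whenever the residuals have this form, $s_j=x_j/N_j$ and $s_k^*=f/\|f\|^2$. In particular, the two notions of loss agree.*

**Proof.** Scaling $C$ does not change the iterates, so we may assume $I\preceq C\preceq\kappa I$. Put $\ell_j=(\tilde s_j^TC^{-1}\tilde s_j)^{-1/2}$ and $v_j=\ell_j\tilde s_j$. Then $C^{-1/2}V$ has orthonormal columns, which gives $I\preceq G\preceq\kappa I$.

If $g\ne0$ is the projection of $f$ onto a subspace, then the shortest vector $s$ of that subspace with $f^Ts=1$ is $g/\|g\|^2$. In the range of $V$, the condition $f^Ts=1$ describes the affine hull of the residuals. In $\mathrm{span}\{s_{j-1},\tilde s_j\}$, it describes the line used in (3). The assertion follows by induction. □

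For the converse, we assign to a regular pair the number

$$\chi_\ell=4(k+1)\|\ell\|^2/\min_j\ell_j^2. \tag{9}$$

**Lemma 2.** *Let $(V,\ell)$ be a regular $\kappa$-pair of length $k$.*

*(a) There is a system with $K$ positive definite, $\mathrm{cond}(C)\le\kappa$ and $\mathrm{cond}(C^{-1/2}KC^{-1/2})\le\chi_\ell$, whose loss at iteration $k$ equals the loss of the pair.*

*(b) There are systems (2), depending on $\sigma>0$, with $I\preceq C\preceq\kappa I$ and $\|z\|=1/\|x_0\|$, such that $\|s_{2k}\|\to1/\|x_k\|$ and $\|s^*_{2k}\|\to1/\|f\|$ as $\sigma\to\infty$. Moreover, $\mathrm{cond}(C^{-1/2}KC^{-1/2})$ tends to a limit not exceeding $\sqrt{\chi_\ell}$.*

*No breakdown occurs in these iterations.*

**Proof.** Let $T$ be a symmetric tridiagonal matrix with nonzero subdiagonal entries such that $\ell^TTe_j=0$ for $j<k$. We claim that unpreconditioned CG, applied to $T$ with the initial residual $e_0/\ell_0$, has the residuals $e_j/\ell_j$, $j\le k$.

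Indeed, $\mathcal K_j=\mathrm{span}\{e_0,\dots,e_{j-1}\}$, and comparing dimensions gives $T\mathcal K_j=\mathcal K_{j+1}\cap\ell^\perp$. Hence $e_0/\ell_0+T\mathcal K_j$ contains exactly one vector orthogonal to $\mathcal K_j$, namely $e_j/\ell_j$. All Galerkin systems are thus uniquely solvable, which excludes a breakdown.

Only $G$ and $\ell$ affect the norms in question, so we may assume that $V$ is square. Let $M$ have the columns $e_j/\ell_j-e_{j+1}/\ell_{j+1}$, $0\le j<k$, and $e_k/\ell_k$. For $\xi\in R^{k+1}$ put $u_j=\xi_j/\ell_j$ and $u_{k+1}=0$. Then $\|M^T\xi\|^2=\sum_j(u_j-u_{j+1})^2$, so that

$$\|M^T\xi\|^2\le\frac{4\|\xi\|^2}{\min_j\ell_j^2},\qquad\|\xi\|^2\le\|\ell\|^2\max_ju_j^2\le(k+1)\|\ell\|^2\|M^T\xi\|^2.$$

Therefore $\mathrm{cond}(M)^2\le\chi_\ell$.

(a) Put $T=MM^T$, $K=VTV^T$, $C=VV^T$ and $z=v_0/\ell_0$. Since $T\ell=e_k/\ell_k$, the claim applies. The preconditioned residuals are $V$ times those for $T$, i.e. $v_j/\ell_j$.

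(b) Put $B=VV^T$, $A=\sigma VM$ and $z=(v_0/\ell_0,0)$. The preconditioned method is equivalent to unpreconditioned CG for

$$T=\begin{bmatrix}I&\sigma M\\\sigma M^T&0\end{bmatrix}.$$

Denote the coordinate vectors of the second block by $e_j'$. In the ordering $e_0,e_0',e_1,e_1',\dots$, the matrix $T$ is tridiagonal with nonzero subdiagonal entries. The claim applies, for $2k$ iterations, with the vector $(\ell_0,\ell_0',\ell_1,\ell_1',\dots)$, where $\ell_j'=-\sigma^{-1}\sum_{i\le j}\ell_i^2$.

These iterations give the original pair with $k$ inserted unit columns, each orthogonal to all other columns, whose entries $\ell_j'$ tend to zero. For $\ell_j'=0$ the inserted columns change neither $f$ nor the projections, so the limits follow by continuity. Finally, the moduli of the eigenvalues of $T/\sigma$ tend to the singular values of $M$. □

Thus $\Lambda(k,\kappa)=\Lambda^+(k,\kappa)$ is the supremum of the loss over regular $\kappa$-pairs of length at most $k$.

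## 3. Upper bounds

We need a form of the known bound on triangular truncation [1], [8]. The proof uses the square root factorization of the triangular matrix of ones, see [2], [4].

**Lemma 3.** *Let $0\preceq H\preceq I$, and let $\alpha_j\in\{1,\dots,\nu\}$ and $\beta_i\ge1$ be integers. Put $H'_{ji}=H_{ji}$ if $\beta_i\le\alpha_j$, and $H'_{ji}=0$ otherwise. Then $\|H'\|\le(\ln\nu)/(2\pi)+7/6$.*

**Proof.** Write $H=I/2+H_0$, where $\|H_0\|\le1/2$. The truncation of $I/2$ has norm at most $1/2$.

Let $c_i$ be the Taylor coefficients of $(1-t)^{-1/2}$, with $c_i=0$ for $i<0$. Then $c_0=1$ and $c_i^2\le1/(\pi i)$ for $i\ge1$. The sum $\sum_{r=1}^\nu c_{\alpha_j-r}c_{r-\beta_i}$ equals one if $\beta_i\le\alpha_j$ and zero otherwise. Hence the truncation of $H_0$ is

$$\sum_{r=1}^\nu\mathrm{diag}(c_{\alpha_j-r})\,H_0\,\mathrm{diag}(c_{r-\beta_i}).$$

By the Cauchy-Schwarz inequality, its norm is at most $\frac12\sum_{i<\nu}c_i^2\le\frac12\big(1+(1+\ln\nu)/\pi\big)$. It remains to note that $1/(2\pi)<1/6$. □

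**Theorem 1.** *Consider a $\kappa$-pair of length $k$, with $\ell$ scaled so that $N_k=1$. Let $0<\varepsilon\le1/4$ and*

$$R=\gamma\left[\frac{1+5\varepsilon}{2\pi}\ln\Big(1+\frac k{\kappa^2}\Big)+\frac4\varepsilon\right]. \tag{10}$$

*Then*

$$\|\ell\|\le1+R\qquad\text{and}\qquad\|\ell\|^2\le1+R^2+2\gamma(R+3). \tag{11}$$

**Proof.** Write $x_j=\mu_jx_{j-1}+\theta_jv_j$, with $\mu_0=1$, and $x_j=V\xi_j$. Then $\xi_j=\mu_j\xi_{j-1}+\theta_je_j$, where $e_j^T\xi_{j-1}=0$. By (8), $\|\Delta_j\|^2=\theta_j\Delta_j^Tv_j$, and therefore

$$\theta_j^2\le\|\xi_j-\xi_{j-1}\|^2\le\|\Delta_j\|^2\le\kappa\theta_j^2. \tag{12}$$

Since $\sum_j\|\Delta_j\|^2=1$, this gives $1/\kappa\le\|\theta\|^2\le1$.

Write $G=I+\gamma H$ with $0\preceq H\preceq I$, and put $U=[u_0,\dots,u_k]=V(I-G^{-1})$. Then $U^TV=\gamma H$ and $U^TU=(G-I)^2G^{-1}$, so that

$$\|U\|\le\gamma/\sqrt\kappa,\qquad\ell_j-\theta_j=u_j^Tx_j.$$

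In parts (a) and (b) we prove $\|\ell-\theta\|\le R$, which implies the first inequality in (11).

(a) We first divide the indices into blocks on which the rescaling by the factors $\mu_j$ is small. Put $p=\lceil\kappa\rceil$ and $\nu=1+\lfloor k/p^2\rfloor$, so that $p^2\nu>k$ and $\nu\le1+k/\kappa^2$. The first block starts at $0$. If a block starts at $a$, the next one starts at the first index $a'>a$ which is a multiple of $p\nu$ or satisfies $N_{a'}>(1+\varepsilon^2/\kappa)N_a$. The last block ends at $k$.

A block ended by the second condition has $N_a<\kappa\varepsilon^{-2}(N_{a'}-N_a)$. There are at most $p\le2\kappa$ other blocks. Summing over the starting indices, we obtain

$$\sum_aN_a\le\frac{\kappa}{\varepsilon^2}+2\kappa\le\frac{9\kappa}{8\varepsilon^2}. \tag{13}$$

Fix a block starting at $a$. For its indices put $\rho_a=1$ and $\rho_j=\mu_{a+1}\cdots\mu_j$. Then

$$x_j=\rho_jx_a+\sum_{a<i\le j}\mu_{i+1}\cdots\mu_j\,\theta_iv_i,\qquad\kappa\sum_{a<i\le j}\theta_i^2\le\varepsilon^2N_a.$$

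Suppose that $j$ is the first index of the block with $|\rho_j|<1-\varepsilon$. Then all products $\mu_{i+1}\cdots\mu_j$ have modulus at most one. Hence $\|x_j\|<(1-\varepsilon)\|x_a\|+\varepsilon\|x_a\|$, which contradicts $N_j\ge N_a$. Thus $|\rho_j|\ge1-\varepsilon$ in the whole block. With $\eta_i=\theta_i/\rho_i$, we get

$$x_j=\rho_j\Big(x_a+\sum_{a<i\le j}\eta_iv_i\Big). \tag{14}$$

Taking norms in (14) gives $\sqrt{1+\varepsilon^2}\ge|\rho_j|\,(1-2\varepsilon)/(1-\varepsilon)$. Since $(1+5\varepsilon)(1-2\varepsilon)\ge\sqrt{1+\varepsilon^2}$ for $\varepsilon\le1/4$, it follows that

$$1-\varepsilon\le|\rho_j|\le(1-\varepsilon)(1+5\varepsilon)<2. \tag{15}$$

(b) Cut each block before every multiple of $p$. This gives at most $\nu$ cells per block, each with at most $p$ indices. Let $j'$ be the first index of the cell containing $j$. By (14),

$$\ell_j-\theta_j=u_j^T(x_j-x_{j'})+\rho_{j'}u_j^Tx_a+\gamma\rho_{j'}\sum_{a<i\le j'}H_{ji}\eta_i. \tag{16}$$

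We estimate the three terms as vectors indexed by $j$.

On one cell, the first term is a sum of at most $p-1\le\kappa$ vectors. Each is obtained from some $U^T\Delta_i$, with $i$ in the cell, by replacing entries with zeros. The norm of the sum is at most $\gamma(\sum_i\|\Delta_i\|^2)^{1/2}$. Adding the squares over all cells bounds the norm of the first term by $\gamma$.

By (13) and (15), the second term has norm at most $2\|U\|(\sum_aN_a)^{1/2}\le3\gamma/\varepsilon$.

For the third term, number the cells of a block from $1$ and put $\eta_a=0$. Let $\alpha_j$ be the number of the cell containing $j$. Let $\beta_i$ be the number of the first cell starting at or after $i$, or $\nu+1$ if there is none. Then $i\le j'$ is equivalent to $\beta_i\le\alpha_j$. We apply Lemma 3 and (15) on each block and add the squares. This bounds the norm of the third term by

$$\gamma(1+5\varepsilon)\Big(\frac{\ln\nu}{2\pi}+\frac76\Big)\|\theta\|.$$

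Since $1+\frac76(1+5\varepsilon)<4\le1/\varepsilon$, the three estimates give $\|\ell-\theta\|\le R$.

(c) To prove the second inequality in (11), we estimate $\theta^T\ell$. By (8),

$$\theta_j\ell_j=(x_j-\mu_jx_{j-1})^Tx_j=\|\Delta_j\|^2+(1-\mu_j)N_{j-1}. \tag{17}$$

In particular, $\sum_j|1-\mu_j|N_{j-1}\le\|\ell\|+1$. Furthermore,

$$2(1-\mu_j)\|\xi_{j-1}\|^2=\|\xi_{j-1}\|^2-\|\xi_j\|^2+\|\xi_j-\xi_{j-1}\|^2.$$

By (12) and $\|\xi_k\|^2\ge1/\kappa$, the sum of these expressions is at most $1-1/\kappa\le\gamma$. Since $0\le N_{j-1}-\|\xi_{j-1}\|^2\le\gamma N_{j-1}$, summing (17) gives

$$\theta^T\ell\le1+\gamma/2+\gamma(\|\ell\|+1).$$

Using $\|\theta\|^2\ge1-\gamma$, we conclude that

$$\|\ell\|^2=\|\ell-\theta\|^2+2\theta^T\ell-\|\theta\|^2\le R^2+1+4\gamma+2\gamma\|\ell\|.$$

It remains to substitute $\|\ell\|\le1+R$. □

The additive term in (10) is too large when $k$ is much smaller than $\kappa^2$. The next lemma covers that range.

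**Lemma 4.** *If $N_k=1$, then $\|\ell\|^2\le\kappa\big(1/2+\sqrt{(k+1)/2}\big)$.*

**Proof.** Put $F_j=\sum_{i\ge j}v_iv_i^T$, so that $0\preceq F_j\preceq\kappa I$. Summation by parts gives

$$\|\ell\|^2=\sum_j(x_j^Tv_j)^2=\sum_j\mathrm{tr}\big[F_j(x_jx_j^T-x_{j-1}x_{j-1}^T)\big].$$

Let $\delta=\|\Delta_j\|$. Since $\Delta_j\perp x_{j-1}$, the matrix $x_jx_j^T-x_{j-1}x_{j-1}^T$ has at most one positive eigenvalue, namely

$$\delta^2/2+\sqrt{\delta^4/4+N_{j-1}\delta^2}\le\delta^2/2+\sqrt{(N_j^2-N_{j-1}^2)/2}.$$

The $j$-th trace is at most $\kappa$ times this number. Now sum over $j$ and apply the Cauchy-Schwarz inequality. □

We shall use three elementary properties of (6). For $q\ge1$ and $c\ge1$,

$$\Phi(cq,\kappa)\le c^{1/4}\Phi(q,\kappa),\qquad\Phi(q,\kappa)\le2\sqrt\kappa\,q^{1/4},\qquad\Phi(q,\kappa)\ge(\ln2)\sqrt\kappa\,q^{1/4}\ \text{ if }q\le\kappa^2. \tag{18}$$

**Theorem 2.** *For $k\ge1$, $\kappa\ge1$ and $1\le\chi\le\infty$,*

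$$\Lambda(k,\kappa,\chi)\lesssim\Phi(\min(k,\chi),\kappa),\qquad\Lambda^+(k,\kappa,\chi)\lesssim\Phi(\min(k,\sqrt\chi),\kappa).$$

**Proof.** (a) Every $\kappa$-pair of length $k\ge1$ satisfies

$$\|f\|\le\|\ell\|\lesssim\Phi(k,\kappa)\|x_k\|. \tag{19}$$

For $k\le\kappa^2$ this follows from Lemma 4 and (18). For $k>\kappa^2$ put $t=k^{1/4}/\sqrt\kappa>1$. Then it follows from Theorem 1 with $\varepsilon=1/4$, because $\ln(1+t^4)\le4\ln(1+t)$ and $\ln(1+t)>\ln2$.

(b) Let $\chi<\infty$. Put $q=\lceil\sqrt\chi\rceil$ if $K$ is positive definite, and $q=2\lceil\chi\rceil$ otherwise. By (18) and (19), it suffices to show that the loss at any iteration $k>q$ is $\lesssim\Phi(q,\kappa)$.

A scaled Chebyshev polynomial, in the variable $t$ in the first case and $t^2$ in the second, gives a polynomial $P$ of degree at most $q$ with $P(0)=1$ and $|P|\le2e^{-2}<1/2$ on the spectrum of $KC^{-1}$. Put $a=k-q$. The matrix $P(KC^{-1})$ maps $z+K\mathcal K_a$ into $z+K\mathcal K_k$ and at least halves the $C^{-1}$-norm. For the pair of Lemma 1, the least $C^{-1}$-norm on $z+K\mathcal K_j$ is $(\sum_{i\le j}\ell_i^2)^{-1/2}$. Hence

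$$\sum_{j>a}\ell_j^2\ge\tfrac34\|\ell\|^2.$$

Write $x_a=V\xi_a$. The matrix $[x_a/\|\xi_a\|,v_{a+1},\dots,v_k]$ is $V$ times a matrix with orthonormal columns. Together with the inner products of its columns with $f$, it forms a $\kappa$-pair of length $q$ whose projections are $x_a,\dots,x_k$. Applying (19) to this pair gives $\sum_{j>a}\ell_j^2\lesssim\Phi(q,\kappa)^2N_k$, as required. □

## 4. Extremal systems

The examples contain residuals of two kinds. Those of the first kind turn the smoothed residual while shortening it only slightly. Each residual of the second kind leaves the smoothed residual unchanged, although some affine combination of them is very short.

Let $\tau>0$, and let $h:R\to[0,1]$ be an even measurable function which vanishes outside $[-\pi/\tau,\pi/\tau]$. Define

$$I_0=\int\frac{h}{1+\omega^2}\,\frac{d\omega}{2\pi},\qquad I_2=\int\frac{h\,\omega^2}{1+\omega^2}\,\frac{d\omega}{2\pi},\qquad J=\int\sqrt{\frac{h(1-h)}{1+\omega^2}}\,\frac{d\omega}{2\pi}.$$

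Given positive integers $p,n_2,\dots,n_p$, put

$$E=\tfrac12+\gamma I_0,\qquad w_r=(\tau+\gamma I_2\tau^2/n_r)/E.$$

**Lemma 5.** *Let $\kappa>1$ and $w_r<1$ for $2\le r\le p$. Then there are numbers $0<W_1\le\dots\le W_p=1$ with $W_{r-1}\ge(1-w_r)W_r$, and a $\kappa$-pair of length $k=p+n_2+\dots+n_p$ with $N_0=W_1$ and $N_k=1$, which have the following property. If*

$$S=J\Big(\frac\tau E\sum_{r=1}^pW_r\Big)^{1/2}$$

*exceeds $\kappa^{-1/2}$, then the pair is regular and*

$$\|f\|^2\ge1+\gamma^2(S-\kappa^{-1/2})^2, \tag{20}$$

$$\min_j\ell_j^2\ge W_1\min\Big(2E\tanh\frac{\tau}{2n},\ \frac{\gamma^2(S-\kappa^{-1/2})^2}{p}\Big), \tag{21}$$

*where $n\ge1$ is any upper bound for the numbers $n_r$.*

**Proof.** (a) Consider the real Hilbert space of pairs of Fourier transforms of real square integrable functions, with the inner product $\langle\cdot,\cdot\rangle$ given by the measure $d\omega/(2\pi)$. Multiplication by

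$$\Pi=\begin{bmatrix}h&\sqrt{h(1-h)}\\\sqrt{h(1-h)}&1-h\end{bmatrix}$$

is an orthogonal projector in this space. For $t\in R$ and $1\le r\le p$, put

$$\varphi_t=\Big(\frac{e^{-\mathrm i\omega t}}{1-\mathrm i\omega},\ 0\Big),\qquad\psi_r=\Big(0,\ \sqrt{\tau(1+\omega^2)}\,\frac{e^{-\mathrm i\omega r\tau}}{1-\mathrm i\omega}\,1_{|\omega|\le\pi/\tau}\Big).$$

The first component of $\varphi_t$ is the transform of $u\mapsto e^{u-t}1_{u\le t}$. The vectors $\psi_r$ are orthonormal, and $\langle\Pi\varphi_{r\tau},\psi_r\rangle=\sqrt\tau J$.

Let $\psi=\sum_r\zeta_r\psi_r$ be a unit vector, to be chosen below. Let $P$ be the orthogonal projector onto $\psi^\perp$, and define a second inner product by

$$[g,g']=\langle g,g'\rangle+\gamma\langle\Pi Pg,\Pi Pg'\rangle.$$

Then $\langle g,g\rangle\le[g,g]\le\kappa\langle g,g\rangle$. Since $P\varphi_t=\varphi_t$, we have, for $\delta\ge0$ and independently of $\psi$,

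$$[\varphi_t,\varphi_{t-\delta}]=\frac{e^{-\delta}}2+\gamma\int\frac{h\cos\omega\delta}{1+\omega^2}\,\frac{d\omega}{2\pi}\ge E-\frac{\delta+\gamma I_2\delta^2}2. \tag{22}$$

For $\delta=0$ the value is exactly $E$.

(b) For $2\le r\le p$, divide $[(r-1)\tau,r\tau]$ into $n_r$ equal parts. This gives a grid on $[\tau,p\tau]$. To its first point attach the vector $\sqrt2\varphi_\tau$. To any other point $t$, with predecessor $t-\delta$, attach

$$(\varphi_t-e^{-\delta}\varphi_{t-\delta})\Big/\sqrt{(1-e^{-2\delta})/2}. \tag{23}$$

These vectors are transforms of unit functions with disjoint supports. List them by increasing $t$. Attach $\psi_r$ to the point $r\tau$ as well, and insert it immediately after the other vector of that point.

The resulting list $v_0,\dots,v_k$ is orthonormal for $\langle\cdot,\cdot\rangle$. We identify its span, equipped with $[\cdot,\cdot]$, with Euclidean $R^{k+1}$. Then $I\preceq G\preceq\kappa I$.

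(c) On the grid define

$$N(p\tau)=1,\qquad N(t-\delta)=N(t)\big([\varphi_t,\varphi_{t-\delta}]/E\big)^2,\qquad x(t)=\sqrt{N(t)/E}\,\varphi_t,$$

and put $W_r=N(r\tau)$. By (22), the quotient $[\varphi_t,\varphi_{t-\delta}]/E$ lies in $[1-w_r/(2n_r),1]$ on the interval $[(r-1)\tau,r\tau]$. Bernoulli's inequality gives $W_{r-1}\ge(1-w_r)W_r$. Moreover,

$$[x(t),x(t)]=N(t),\qquad[x(t),x(t-\delta)]=N(t-\delta).$$

We now choose $\zeta_r=(W_r/\sum_iW_i)^{1/2}$.

If $v_j$ is attached to $t$, put $x_j=x(t)$ and $\ell_j=[x_j,v_j]$. We check by induction that the $x_j$ are the projections belonging to $(V,\ell)$. By construction, $x_j\in\mathrm{span}\{x_{j-1},v_j\}$, with $x_j=x_{j-1}$ when $v_j=\psi_r$. The definition of $\ell_j$ gives $[f-x_j,v_j]=0$. The induction hypothesis gives $[f,x_{j-1}]=N_{j-1}=[x_j,x_{j-1}]$. Thus $f-x_j$ is orthogonal to both spanning vectors.

(d) We have $\ell_0^2=2EW_1$. Since $[\varphi_t,\varphi_{t-\delta}]\le E$, the entry belonging to (23) satisfies $\ell_j^2\ge2EN(t)\tanh(\delta/2)$. The entry belonging to $\psi_r$ is

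$$[x(r\tau),\psi_r]=\gamma\langle\Pi x(r\tau),\psi_r-\zeta_r\psi\rangle=\gamma\zeta_r\big(S-\langle\Pi x(r\tau),\psi\rangle\big)\ge\gamma\zeta_r(S-\kappa^{-1/2}).$$

The last inequality holds because $\kappa\langle\Pi x,\Pi x\rangle\le[x,x]\le1$ for $x=x(r\tau)$. As $\zeta_r^2\ge W_1/p$, we obtain (21) and regularity.

The same estimate gives $[f,\psi]\ge\gamma(S-\kappa^{-1/2})$. Since $P\psi=0$, the vectors $x_k$ and $\psi$ are orthonormal for $[\cdot,\cdot]$. Now (20) follows from $[f,x_k]=1$ and Bessel's inequality. □

By the *flat choice* we mean $\tau\le1$, $h=1/2$ on $[-\pi/\tau,\pi/\tau]$, and $n_r=n$ for all $r$. Then $1/8\le I_0\le1/4$, $I_2\le1/(2\tau)$ and $J=\mathrm{arsinh}(\pi/\tau)/(2\pi)$, so that

$$\max\Big(\frac12,\frac\kappa8\Big)\le E\le\frac\kappa2,\qquad J\ge\frac1{2\pi}\ln\frac{2\pi}\tau,\qquad w_r\le w:=\frac\tau E\Big(1+\frac\gamma{2n}\Big). \tag{24}$$

In particular, $w\le12\tau/n$ if $n\le\kappa$.

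**Theorem 3.** *Formula (5) holds as $k/\kappa^2\to\infty$, uniformly in $\kappa\ge1$. It remains true if the supremum is restricted to positive definite systems, or to KKT systems with the preconditioner (2).*

**Proof.** Put $X=k/\kappa^2$ and $\Psi=\gamma(\ln X)/(2\pi)$. All limits below are uniform in $\kappa$.

(a) Use Theorem 1 with $\varepsilon=(\ln X)^{-1/2}$. Then $R=(1+o(1))\Psi$ and $\gamma=o(1)\Psi$. The second bound in (11) is therefore $(1+o(1))(1+\Psi^2)$. Since (10) increases with $k$, the bound also covers all earlier iterations.

(b) For the lower bound we may assume $\kappa>1$. Fix an integer $m\ge1$ and take the flat choice with

$$n=m\lceil\kappa\rceil,\qquad p=\lfloor k/(n+1)\rfloor,\qquad\tau=m\kappa/p.$$

The pair has length at most $k$. For large $X$ we have $p\ge k/(6m\kappa)$, so $\tau\le6m^2/X$ and $w\le3\tau<1$. Also $pw\ge p\tau/E\ge2m$. Hence

$$\frac\tau E\sum_rW_r\ge\frac\tau E\cdot\frac{1-(1-w)^p}w\ge\frac{1-e^{-2m}}{1+1/(2m)}=:\vartheta_m,\qquad J\ge\frac1{2\pi}\ln\frac X{m^2}.$$

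Thus $S\to\infty$, and (20) shows that the squared loss is at least $1+(\vartheta_m-o(1))\Psi^2$. Since $\vartheta_m\to1$ as $m\to\infty$, Lemma 2(a) gives the lower bound for positive definite systems. For KKT systems use Lemma 2(b) with $\lfloor k/2\rfloor$ in place of $k$, which changes $\Psi$ only by a factor $1+o(1)$. □

**Theorem 4.** *Let $k\ge4$, $\kappa\ge1$ and $36\le\chi\le\infty$. Then (7) holds. Its first relation remains true if the supremum is restricted to KKT systems with the preconditioner (2).*

**Proof.** By Theorem 2, only the lower bounds are needed.

(a) Consider the pair of length two with $G=\kappa I-(\gamma/3)\mathbf 1\mathbf 1^T$ and $\ell=(1,-1,1)^T$, where $\mathbf 1=(1,1,1)^T$. Here $x_1=(v_0-v_1)/\kappa$ is orthogonal to $v_2$, so that

$$N_2=\frac2\kappa+\frac3{2\kappa+1}\le\frac{7}{2\kappa},\qquad\|f\|^2\ge\frac{(\mathbf 1^T\ell)^2}3=\frac13.$$

The loss exceeds $\sqrt\kappa/4$, and $\chi_\ell=36$.

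(b) Let $Q\ge1$ and $\kappa>1$. Take the flat choice with

$$n=\lfloor\min(\kappa,\sqrt Q)\rfloor,\qquad\nu=\lfloor\sqrt Q/n\rfloor,\qquad p=n\nu,\qquad\tau=1/(24\nu).$$

Since $n\le p\le\sqrt Q$, the pair has length at most $2Q$. We have $w\le1/(2p)$, so $W_1\ge1/2$ and

$$S^2\ge\frac{J^2n}{24\kappa},\qquad J\ge\frac{\ln(48\pi\nu)}{2\pi}.$$

Put $t=Q^{1/4}/\sqrt\kappa$. If $t\le1$, then $n/\kappa\ge t^2/2$. If $t>1$, then $n/\kappa\ge1/2$ and $\nu\ge t^2/2$. In both cases $S\gtrsim\ln(1+t)$, so $1+\gamma S\gtrsim\Phi(Q,\kappa)$.

If $\gamma S<2\sqrt\kappa$, the pair from (a) already has loss $\gtrsim\Phi(Q,\kappa)$. Otherwise $S-\kappa^{-1/2}\ge S/2$, and (20) shows that the present pair has loss $\gtrsim\Phi(Q,\kappa)$. In this case (21) gives $\min_j\ell_j^2\gtrsim\kappa/p\ge\kappa/\sqrt Q$, while Lemma 4 gives $\|\ell\|^2\lesssim\kappa\sqrt Q$. Hence $\chi_\ell\le c^2Q^2$ for an absolute constant $c$.

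(c) Let $q=\min(k,\sqrt\chi)$ for positive definite systems and $q=\min(k,\chi)$ for KKT systems. Put $Q=q/(4+2c)$. If $Q<1$ or $\kappa=1$, then $\Phi(q,\kappa)\lesssim\sqrt\kappa$ and we use the pair from (a). Otherwise we use the pair selected in (b). By (18), the loss is $\gtrsim\Phi(q,\kappa)$ in every case.

The chosen pair either has length two and $\chi_\ell=36$, or has length at most $k/2$ and $\sqrt{\chi_\ell}\le q/2$. Lemma 2 therefore yields systems in the required class. □

The flat choice is optimal for $k\gg\kappa^2$. In the opposite range the optimal function $h$ is different.

**Theorem 5.** *If $k\to\infty$ and $k/\kappa^2\to0$, then $\Lambda(k,\kappa)=(1+o(1))\sqrt\kappa\,(k/2)^{1/4}$.*

**Proof.** The upper bound is Lemma 4. For the lower bound fix $\tau>0$ and $0<\eta<1$. Put $\Omega=\pi/\tau$ and $h=\eta/(1+\omega^2)$ on $[-\Omega,\Omega]$. Direct integration gives

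$$I_2\le I_0\le\eta/4,\qquad J\ge\sqrt{\eta(1-\eta)}\,(\arctan\Omega)/\pi.$$

Take $n_r=\lceil\tau^2r\rceil$ and the largest $p$ for which the length does not exceed $k$. Then $p\tau\sim\sqrt{2k}$ and $E\sim\kappa I_0$, so $p\tau/E\to0$.

Since $w_r\le\tau/E+1/r$, we have $1-w_r\ge(1-1/r)(1-2\tau/E)$ for $r\ge2$. Consequently $W_r\ge(r/p)(1-2p\tau/E)$ and

$$\gamma^2S^2\ge(1-o(1))\,\frac{\kappa J^2}{I_0}\cdot\frac{p\tau}2\ge(1-o(1))(1-\eta)\Big(\frac2\pi\arctan\Omega\Big)^2\kappa\sqrt{k/2}.$$

The term $\gamma\kappa^{-1/2}\le\sqrt\kappa$ in (20) is negligible compared with $\gamma S$. Apply Lemma 2(a), and then let $\eta\to0$ and $\tau\to0$. □

## 5. Comparison with other methods

Two other methods combine the CG residuals by short recurrences. Preconditioned MINRES and quasi-minimal residual smoothing [13] have, respectively, the residuals

$$s_k^M=\frac{\sum_{j\le k}\beta_j^{-1}\tilde s_j}{\sum_{j\le k}\beta_j^{-1}},\qquad s_k^Q=\frac{\sum_{j\le k}\|\tilde s_j\|^{-2}\tilde s_j}{\sum_{j\le k}\|\tilde s_j\|^{-2}},\qquad\text{where }\beta_j=\tilde s_j^TC^{-1}\tilde s_j.$$

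For the pair of Lemma 1 we have $s_k^M=V\ell/\|\ell\|^2$, so

$$\|s_k^M\|^2/\|s_k^*\|^2=(\ell^TG\ell)(\ell^TG^{-1}\ell)/\|\ell\|^4.$$

The same formula holds for $s_k^Q$ when the columns of $V$ are normalized and $\ell$ is rescaled accordingly. The normalized Gram matrix has condition number at most $\kappa^2$. The Kantorovich inequality thus gives

$$\|s_k^M\|\le\frac{\kappa+1}{2\sqrt\kappa}\|s_k^*\|,\qquad\|s_k^Q\|\le\frac{\kappa^2+1}{2\kappa}\|s_k^*\|. \tag{25}$$

These standard estimates do not depend on $k$.

**Theorem 6.** *Let $\kappa>1$ and $0<\varepsilon<1$. There are a KKT system (2) with $I\preceq C\preceq\kappa I$ and an index $k$, reached without a breakdown, such that*

$$\|s_j\|>(1-\varepsilon)\|z\|\quad(0\le j\le k),\qquad\|s_k^M\|<\varepsilon\|z\|,\qquad\|s_k^Q\|<\varepsilon\|z\|.$$

**Proof.** Take the flat choice with $n=1$ and $\tau=\varepsilon/(24p)$. Then $w\le\varepsilon/(2p)$, so $W_1\ge1-\varepsilon/2$. Hence $1-\varepsilon<\|x_0\|\le1$, while the last projection has norm one. Furthermore, $S^2\ge J^2\varepsilon/(24\kappa)\to\infty$ as $p\to\infty$, so $\|f\|\to\infty$ by (20).

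Choose $p$ large and apply Lemma 2(b) with $\sigma$ large. The first inequality then holds at the last iteration, and by monotonicity at all earlier ones. The other two follow from (25). □

Table 1 collects the results for positive definite preconditioners with $\mathrm{cond}(C)\le\kappa$.

| Method | Range | Worst ratio to the optimal residual |
|---|---|---|
| Preconditioned MINRES | all $k$ | $\le(\kappa+1)/(2\sqrt\kappa)$ |
| Quasi-minimal smoothing | all $k$ | $\le(\kappa^2+1)/(2\kappa)$ |
| Smoothing (3) | $1\ll k\ll\kappa^2$ | $\sim\sqrt\kappa\,(k/2)^{1/4}$ |
| Smoothing (3) | $k\gg\kappa^2$ | $\sim\big(1+[(\kappa-1)\ln(k/\kappa^2)/(2\pi)]^2\big)^{1/2}$ |

Table 1

We draw the following conclusions.

- The equivalence with MINRES has a precise range of stability. As $k\to\infty$, we have $\Lambda(k,\kappa)\to1$ if and only if $(\kappa-1)\ln k\to0$. This follows from Theorem 3 and the monotonicity of $\Lambda$ in $\kappa$.

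- Minimizing the Euclidean norm in every step can be worse, in that same norm and by an arbitrary factor, than using the weights $\beta_j^{-1}$ already computed by the CG method. For fixed $\kappa$, however, a large loss $L$ requires both $k$ and $\chi$ to be exponentially large in $L$, by Theorem 2. This limits the harm that (3) can do when the preconditioner is well conditioned.

- Theorem 1 and Lemma 4 use only the geometry of the residuals. They apply to any linearly independent residual sequence, including those produced by the indefinite preconditioners of [7], if $\sqrt\kappa$ is taken to be the condition number of any column scaling of $[\tilde s_0,\dots,\tilde s_k]$. We give no a priori bound on this number for indefinite preconditioners.
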